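# Semi-Finite Length Analysis for the Erasure Wire-Tap Channel: The Third Order Term Is ¼ log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum message size of a wire-tap code when the legitimate receiver and the eavesdropper have erasure channels over a fixed finite field $\mathbb F_q$, with erasure probabilities $0<p_Y<p_Z<1$. The average decoding error probability and the variational distance secrecy measure are bounded by fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. For this model, the known general bounds agree only in the first order. We determine the second and third order terms. The third order term is $\frac14\log n$. It is attained by a coset code in which the number of dummy symbols depends on the message, and linear wire-tap codes cannot attain it. We also expand our upper and lower bounds up to the constant order. The two expansions differ by two bits for $q=2$, and their difference tends to zero as $q$ grows. The exact constant for fixed $q$ remains open.

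## I. Introduction

An asymptotic expansion locates an optimal code length only when its remainder tends to zero. For this reason, Hayashi [1] proposed to expand upper and lower bounds up to the constant order, and called this *semi-finite length analysis*. Among the tasks treated there, wire-tap channel coding [2], [3] has the widest gap.

Let $N_n$ be the maximum message size for $n$ channel uses, decoding error probability $\varepsilon$, and secrecy measure $\delta$. For degraded conditional additive channels, the bounds of [1, Section VII] have the form
$$
\log N_n\ge nC_s+\sqrt n\Big(\sqrt{V_Y}\,\Phi^{-1}(\varepsilon)+\sqrt{V_Z}\,\Phi^{-1}(\delta)\Big)-\tfrac12\log n+O(1),\tag{1}
$$
$$
\log N_n\le nC_s+\sqrt{nV_c}\,\Phi^{-1}(\varepsilon+\delta)+\tfrac12\log n+O(1).\tag{2}
$$
Here $C_s$ is the secrecy capacity, and $V_Y,V_Z,V_c$ are variances of information densities. The code behind (1) starts from an error correcting code and gives a fixed part of its length, the sacrifice length, to a uniform dummy variable.

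This paper asks whether every message should pay the same sacrifice length. For erasure channels, we show that letting this length vary enlarges the message set by a factor of order $n^{1/4}$, and that no code gains more.

The idea is easiest to see for Reed–Solomon codes. In a ramp secret sharing scheme [4], [5], the sender transmits the values of a polynomial whose lower coefficients are random and whose top $j$ coefficients are the message. Let the *position of the leading coefficient* also be a part of the message, like the exponent of a floating-point number. The receiver decodes by interpolating with the lowest possible degree.

Using $T$ positions around the usual one multiplies the message size by a factor of order $T$. The effects of the displacements on the error probability and the leakage cancel in the first order. What remains is of order $T^2/n$, and it costs $O(T^2/\sqrt n)$ symbols. Hence the best $T$ has order $n^{1/4}$.

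For erasure channels over a fixed field with $0<p_Y<p_Z<1$, and fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, we prove the following.

1. The second order term of $\log N_n$ is given by a one-dimensional maximization, and the third order term is $\frac14\log n$. The constant term lies between two explicit periodic expressions (Theorem 3).
2. Linear wire-tap codes lose at least $\frac14\log n-O(1)$ (Theorem 4).
3. The first three terms do not change when reliability and secrecy are required for each message separately (Theorem 5).

The second order terms in (1) and (2) are due to Yang, Schaefer, and Poor [6]. They also obtained the exact second order term when the legitimate receiver's channel is deterministic. Their answer involves giving up a fraction of the transmissions, and we use this idea in one parameter range. Tahmasbi and Bloch [7] studied second order converses for a restricted class of codes. Wilde [8] recently treated the second order private capacity of the quantum erasure channel, which is a different model.

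Without secrecy, the coefficient of $\log n$ is $0$ for the binary erasure channel [9, Theorem 53]. It is $\frac12$ for regular nonsingular channels, for which Moulin [10] bounded the constant term within a few nats. We know of no published expansion for a wire-tap channel with the coefficient $\frac14$.

Our code builds on the coset coding of [2], [11]. The gain from an unannounced length is analogous to the gain in lossless compression without the prefix condition [12]. Our converse starts from a list decoding inequality, which is an elementary case of the hypothesis testing converses in [6], [13]. The bound (2) couples the two channels through a memoryless degrading channel. We instead couple the numbers of unerased symbols through their quantiles.

Section II defines the quantities in the expansion. Section III gives the single shot bounds and the main theorem. Section IV treats algebraic codes and message-wise criteria. Section V collects the asymptotic tools, which are applied in Sections VI and VII. Section VIII concludes the paper.

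## II. Preliminaries

### A. Notations

Throughout, we fix a prime power $q$, erasure probabilities $0<p_Y<p_Z<1$, and $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Implied constants may depend on these parameters. Logarithms are natural unless a base is shown, and $(x)_+:=\max\{x,0\}$. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$. The variational distance is $\|P-P'\|:=\frac12\sum_a|P(a)-P'(a)|$.

The channels $W_Y$ and $W_Z$ erase a symbol of $\mathbb F_q$ with probabilities $p_Y$ and $p_Z$. They are conditional additive in the sense of [1] once an erasure is represented by a flagged uniform symbol. In $n$ uses, $J_Y,J_Z\subset\{1,\dots,n\}$ are the sets of unerased positions, and $K_Y,K_Z$ are their sizes. For $0<x<1$, we put
$$
\sigma_Y:=\sqrt{p_Y(1-p_Y)},\qquad Q_Y(x):=\min\{k\mid \mathbb P(K_Y\le k)\ge x\},
$$
$$
\xi_Y(x):=n(1-p_Y)+\sqrt n\,\sigma_Y\Phi^{-1}(x)+\frac{(2p_Y-1)(\Phi^{-1}(x)^2-1)}6 .
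$$
We define $\sigma_Z,Q_Z,\xi_Z$ in the same way.

### B. Quantities for second order asymptotics

For $(x,y)\in(0,1)^2$, let $\Lambda(x,y):=\sigma_Y\Phi^{-1}(x)+\sigma_Z\Phi^{-1}(y)$. Define the corner point
$$
(\varepsilon_0,\delta_0):=\begin{cases}(0,1)&\text{when }\sigma_Y\ge\sigma_Z,\\ (1,0)&\text{when }\sigma_Y<\sigma_Z,\end{cases}
$$
and the coefficient
$$
A:=\max\big\{\Lambda(x,y)\ \big|\ (\varepsilon,\delta)=\theta(x,y)+(1-\theta)(\varepsilon_0,\delta_0),\ 0<\theta\le1\big\}.\tag{3}
$$
From now on, $\theta$ and $(\varepsilon_*,\delta_*)$ denote the maximizer. Put
$$
u:=\Phi^{-1}(\varepsilon_*),\qquad v:=\Phi^{-1}(\delta_*),\qquad b:=-\frac12\Big(\frac u{\sigma_Y}+\frac v{\sigma_Z}\Big).
$$
The tangent to the level curve of $\Lambda$ at $(\varepsilon_*,\delta_*)$ is the line $x/\alpha+y/\beta=1$, where
$$
\omega:=\frac{\sigma_Y\varepsilon_*}{\varphi(u)}+\frac{\sigma_Z\delta_*}{\varphi(v)},\qquad
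\alpha:=\frac{\omega\varphi(u)}{\sigma_Y},\qquad \beta:=\frac{\omega\varphi(v)}{\sigma_Z}.
$$

**Lemma 1.** The maximizer in (3) exists and is unique, and the following statements hold.

(i) We have $b>0$, $\alpha,\beta\le1$, and $\varepsilon/\alpha+\delta/\beta=1$. Moreover, $\alpha<1$ when $\sigma_Y\ge\sigma_Z$, and $\beta<1$ otherwise.

(ii) The function $f(t):=\Phi(u+t/\sigma_Y)/\alpha+\Phi(v-t/\sigma_Z)/\beta$ satisfies $f(t)>f(0)=1$ for $t\ne0$.

(iii) The function $h(z):=\Lambda(\alpha z,\beta(1-z))$ on $(0,1)$ tends to $-\infty$ at both ends. It attains its maximum $A$ only at $z_*:=\varepsilon_*/\alpha$, and $h''(z_*)=-2b\omega^2$.

(iv) When $\varepsilon=\delta$, we have $\theta=1$ if and only if $\varepsilon\le\min\{\sigma_Y,\sigma_Z\}/(\sigma_Y+\sigma_Z)$. $\square$

The proof is in Appendix A.

### C. Quantities for higher order asymptotics

We define
$$
\begin{aligned}
m_n&:=\xi_Y(\varepsilon_*)-\xi_Z(1-\delta_*)\\
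&=n(p_Z-p_Y)+\sqrt n\,A+\frac{(2p_Y-1)(u^2-1)-(2p_Z-1)(v^2-1)}6 .
\end{aligned}\tag{4}
$$
Let $g$ be the function that equals $q^x$ at each integer $x$ and is affine between consecutive integers. Since $g(x)=(q-1)^2\sum_{j\in\mathbb Z}q^{j-1}(x-j)_+$, we have
$$
B(w):=\int_{-\infty}^{\infty}g(w-t^2)\,dt=\frac43(q-1)^2\sum_{j\in\mathbb Z}q^{j-1}(w-j)_+^{3/2}.\tag{5}
$$
The constant term is described by
$$
\Theta(y):=\min_{c>0}\frac{B(y+c)}c,\qquad F(y):=\log\Theta(y)-y\log q.\tag{6}
$$

**Lemma 2.** (i) The function $F$ is continuous and has period $1$. For $\eta\ge0$,
$$
0\le\log\Theta(y+\eta)-\log\Theta(y)\le\eta\min\big\{q-1,\ \tfrac32+q^{2/3}\big\}.
$$

(ii) Every minimizer $c$ in (6) lies in $[\frac1{q-1},\frac q{q-1}]$. With $j(t):=\lceil y+c-t^2\rceil$, we have
$$
\int\Big(1-\frac1q\Big)q^{j(t)}dt=\Theta(y),\qquad
\frac{\int (j(t)+t^2)\,q^{j(t)}dt}{\int q^{j(t)}dt}=y+\frac q{q-1}.\tag{7}
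$$
$\square$

The proof is in Appendix B.

## III. Wire-Tap Channel Coding

### A. Problem formulation

A code $\phi$ consists of a message set of size $N(\phi)$, an arbitrary stochastic encoder with output $X\in\mathbb F_q^n$, and a decoder. The message $M$ is uniform, and we may take the decoder to be deterministic. We write $\varepsilon(\phi)$ for the average decoding error probability. As in [1], the secrecy measure is
$$
\delta(\phi):=\|P_{M,Z}-P_M\times P_Z\|,
$$
where $Z$ is the eavesdropper's whole observation. The maximum of $N(\phi)$ under $\varepsilon(\phi)\le\varepsilon$ and $\delta(\phi)\le\delta$ is denoted by $N^{\varepsilon,\delta}(W_Y^n,W_Z^n)$.

Let $R_Z$ be the distribution of $Z$ when $X$ is uniform. The triangle inequality gives
$$
\delta(\phi)\le\frac1{N(\phi)}\sum_m\|P_{Z|M=m}-R_Z\|+\|P_Z-R_Z\|.\tag{8}
$$

### B. Single shot analysis

*1) Direct part.* Fix an $n\times n$ matrix $G$ over $\mathbb F_q$. Let $S_d\subset\mathbb F_q^n$ consist of the vectors whose entries after the $d$-th are zero. The *degree* of a vector $\mathbf s$ is the least $d$ with $\mathbf s\in S_d$. Let $\rho_d(J)$ be the rank of the submatrix of $G$ formed by the first $d$ rows and the columns in $J$. We define
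$$
a_d:=1-\mathbb E\,q^{\rho_d(J_Y)-d},\qquad
e_d:=\frac{qa_d-a_{d-1}}{q-1},\qquad
\lambda_r:=1-\mathbb E\,q^{\rho_r(J_Z)-K_Z}.
$$

Choose a nonempty set $\mathcal D\subset\{1,\dots,n\}$ and integers $0\le r_d<d$ for $d\in\mathcal D$. The *floating-point coset code* is defined as follows.

- The messages are the cosets of $S_{r_d}$ contained in $S_d\setminus S_{d-1}$, for all $d\in\mathcal D$.
- The sender draws $\mathbf s$ uniformly from the coset and transmits $\mathbf sG$.
- The receiver selects, by a fixed rule, a vector of minimum degree that is consistent with the unerased symbols. It outputs the message containing this vector, if there is one.

Thus a message of degree $d$ has sacrifice length $r_d$.

**Theorem 1.** Put $N_d:=(1-1/q)q^{d-r_d}$ and $\pi_d:=N_d/\sum_{d'\in\mathcal D}N_{d'}$. The floating-point coset code satisfies
$$
N(\phi)=\sum_{d\in\mathcal D}N_d,\qquad
\varepsilon(\phi)\le\sum_{d\in\mathcal D}\pi_de_d,\qquad
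\delta(\phi)\le\sum_{d\in\mathcal D}\pi_d(\lambda_{r_d}+\lambda_{d-1}).
$$
$\square$

*Proof.* Given $J_Y=J$, the vectors of $S_d$ produce $q^{\rho_d(J)}$ distinct observations. For each of these observations, the receiver selects a vector of $S_d$. Hence exactly $q^{\rho_d(J)}$ vectors of $S_d$ are recovered. The probability of failing to recover $\mathbf s$ is therefore $a_d$ when $\mathbf s$ is uniform on $S_d$. By subtraction, it is $e_d$ when $\mathbf s$ is uniform on $S_d\setminus S_{d-1}$.

If $\mathbf s$ is uniform on a coset of $S_r$, then $(\mathbf sG)_J$ is uniform on an affine subspace of dimension $\rho_r(J)$. The distribution of $Z$ is then at distance $\lambda_r$ from $R_Z$. So the first term of (8) equals $\sum_d\pi_d\lambda_{r_d}$. Since $S_d\setminus S_{d-1}$ is a union of cosets of $S_{d-1}$, convexity bounds the second term by $\sum_d\pi_d\lambda_{d-1}$. ∎

*2) Converse part.* For $\alpha',\beta'\in(0,1]$ and $z\in(0,1)$, put
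$$
k_Y(z):=Q_Y(\alpha'z),\qquad k_Z(z):=Q_Z(1-\beta'+\beta'z).
$$

**Theorem 2.** For every code $\phi$, all $\alpha',\beta'\in(0,1]$, and every interval $\mathcal I\subset(0,1)$ of length $|\mathcal I|$,
$$
N(\phi)\Big(|\mathcal I|-\frac{\varepsilon(\phi)}{\alpha'}-\frac{\delta(\phi)}{\beta'}\Big)\le\int_{\mathcal I}q^{(k_Y(z)-k_Z(z))_+}dz.\tag{9}
$$
The inequality also holds with $\|P_{M,Z}-P_M\times R_Z\|$ in place of $\delta(\phi)$. $\square$

*Proof.* Fix two sets of positions $J,J'$, and let $\hat m(X_{J'})$ be the decoder's output when $J_Y=J'$. Given $X_J$, list the values of $\hat m$ over all choices of the symbols in $J'\setminus J$. The list has at most $q^{|J'\setminus J|}$ elements, and it contains $M$ whenever decoding is correct. Hence, for any distribution $R$ on $\mathbb F_q^J$,
$$
\mathbb P(\hat m(X_{J'})=M)\le\|P_{M,X_J}-P_M\times R\|+\frac{q^{|J'\setminus J|}}{N(\phi)}.\tag{10}
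$$
We take $R=P_{X_J}$ for the first statement and the uniform distribution for the second.

Let $\bar\varepsilon(k')$ be the error probability given $K_Y=k'$. Let $\bar\delta(k)$ be the average of the distance in (10) over the sets $J$ of size $k$. Each receiver sees its erasure pattern, which is independent of $(M,X)$. Thus the error probability is $\mathbb E\,\bar\varepsilon(K_Y)$ and the secrecy measure is $\mathbb E\,\bar\delta(K_Z)$.

Take $J$ and $J'$ to be the first $k$ and $k'$ positions of one uniformly random ordering. Averaging (10) gives
$$
\bar\varepsilon(k')+\bar\delta(k)\ge1-\frac{q^{(k'-k)_+}}{N(\phi)}\qquad(0\le k,k'\le n).
$$
Substitute $k'=k_Y(z)$ and $k=k_Z(z)$, and integrate over $\mathcal I$. We have
$$
\int_{\mathcal I}\bar\varepsilon(k_Y(z))\,dz\le\frac1{\alpha'}\int_0^1\bar\varepsilon(Q_Y(x))\,dx=\frac{\mathbb E\,\bar\varepsilon(K_Y)}{\alpha'},
$$
and likewise $\int_{\mathcal I}\bar\delta(k_Z(z))\,dz\le\mathbb E\,\bar\delta(K_Z)/\beta'$. This proves (9). ∎

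*3) Reed–Solomon codes.* When $q\ge n$, the two theorems agree apart from two explicit corrections.

**Corollary 1.** Let $q\ge n$, let $G$ be a Vandermonde matrix, and fix $\alpha',\beta'\in(0,1]$. Put $z_d:=\mathbb P(K_Y<d)/\alpha'$ and, when $z_d<1$, put $r_d:=k_Z(z_d)$. Assume that $\mathcal D:=\{1\le d\le n\mid z_d<1,\ r_d<d\}$ is nonempty. Then the floating-point coset code satisfies
$$
N(\phi)\Big(1-\frac{\varepsilon(\phi)}{\alpha'}-\frac{\delta(\phi)-\gamma}{\beta'}\Big)\ge\int_0^1q^{(k_Y(z)-k_Z(z))_+}dz-1,
$$
where $\gamma:=\sum_{d\in\mathcal D}\pi_d\,\mathbb P(K_Z\ge d)$. $\square$

*Proof.* Here $\rho_d(J)=\min\{d,|J|\}$. Hence $e_d=\alpha'z_d$, $\lambda_{d-1}\le\mathbb P(K_Z\ge d)$, and
$$
\lambda_{r_d}=\mathbb E(1-q^{r_d-K_Z})_+=\beta'\int_{z_d}^1\big(1-q^{r_d-k_Z(z)}\big)dz .
$$
By Theorem 1, the left side of the claim is at least
$$
\sum_{d\in\mathcal D}N_d\Big(1-\frac{e_d}{\alpha'}-\frac{\lambda_{r_d}}{\beta'}\Big)
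=\int_0^1q^{-k_Z(z)}\sum_{d\in\mathcal D:\,z_d<z}(q^d-q^{d-1})\,dz .
$$
If $k_Z(z)<d\le k_Y(z)$, then $z_d<z$ and $r_d\le k_Z(z)<d$, so $d$ occurs in the inner sum. The integrand is therefore at least $q^{(k_Y(z)-k_Z(z))_+}-1$. ∎

### C. Semi-finite block-length analysis

We return to a fixed field.

**Theorem 3.** Fix a prime power $q$, probabilities $0<p_Y<p_Z<1$, and $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Put $m_n^-:=m_n-\frac2{q-1}$. As $n\to\infty$,
$$
\log N^{\varepsilon,\delta}(W_Y^n,W_Z^n)\ge m_n^-\log q+\frac14\log n-\log(\theta\sqrt b)+F(m_n^-)+o(1),\tag{11}
$$
$$
\log N^{\varepsilon,\delta}(W_Y^n,W_Z^n)\le m_n\log q+\frac14\log n-\log(\theta\sqrt b)+F(m_n)+o(1).\tag{12}
$$
In particular,
$$
\log N^{\varepsilon,\delta}(W_Y^n,W_Z^n)=n(p_Z-p_Y)\log q+\sqrt n\,A\log q+\frac14\log n+O(1).\tag{13}
$$
$\square$

This theorem is proved in Section VI.

**Remark 1.** By Lemma 2, the expansions in (11) and (12) differ by exactly $\log4$ for $q=2$, and by exactly $\log3$ for $q=3$. For every $q$, they differ by at most
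$$
\min\Big\{2,\ \frac{3+2q^{2/3}}{q-1}\Big\}.
$$
The shift $\frac2{q-1}$ comes from the rank defects of a random matrix, which replaces the Vandermonde matrix. These defects cost $\frac1{q-1}$ symbols at each receiver.

**Remark 2.** When $\theta=1$, the second order term in (1) is optimal. When $\theta<1$, the uniqueness in Lemma 1 shows that it is strictly suboptimal.

### D. Numerical comparison

Take $q=2$, $p_Y=0.1$, $p_Z=0.5$, and $\varepsilon=\delta=10^{-3}$. Then $\theta=1$, $A\approx-2.472$, and $b\approx8.241$. The last term of (4) is approximately $-1.140$.

The inequalities $2^x\le g(x)\le\frac{2}{e\log2}2^x$ give $2.004\le F(y)/\log2\le2.091$. Hence, for all sufficiently large $n$,
$$
-2.66\le\log_2N^{\varepsilon,\delta}(W_Y^n,W_Z^n)-\Big(0.4n+A\sqrt n+\frac14\log_2n\Big)\le-0.57 .
$$
In comparison, the second order coefficient of (2) is about $-1.410$ bits. So (1) and (2) differ by about $1.06\sqrt n$ bits.

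## IV. Algebraic Codes and Message-Wise Criteria

### A. Algebraic codes

We call a wire-tap code *algebraic* when the message and an independent dummy variable are uniform on vector spaces over $\mathbb F_q$, and $X$ is an $\mathbb F_q$-affine function of the pair. This class contains the construction of [1, Section VII] when its error correcting code and its hash function are $\mathbb F_q$-linear. We write $N_a^{\varepsilon,\delta}$ for the maximum message size in this class.

**Theorem 4.** Under the assumptions of Theorem 3,
$$
\log N_a^{\varepsilon,\delta}(W_Y^n,W_Z^n)\le n(p_Z-p_Y)\log q+\sqrt n\,A\log q+O(1).
$$
When $\theta=1$, equality holds. $\square$

So the best algebraic code is smaller than the best code by a factor of order at least $n^{1/4}$.

### B. Message-wise criteria

A floating-point coset code protects different messages slightly differently. The next theorem shows that the gain does not depend on this feature. Let $N_{\max}^{\varepsilon,\delta}$ be the maximum message size when every message $m$ has decoding error probability at most $\varepsilon$ and satisfies $\|P_{Z|M=m}-R_Z\|\le\delta$.

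**Theorem 5.** Under the assumptions of Theorem 3, the expansion (13) also holds for $\log N_{\max}^{\varepsilon,\delta}(W_Y^n,W_Z^n)$. $\square$

Theorems 4 and 5 are proved in Section VII.

## V. Edgeworth Expansion and Ranks of Random Matrices

In Proposition 1 and Lemma 3, we omit the subscripts $Y$ and $Z$. Define
$$
H(t):=\Phi(s)-\varphi(s)\frac{(2p-1)(s^2-1)}{6\sigma\sqrt n},\qquad s:=\frac{t-n(1-p)}{\sigma\sqrt n}.
$$
Uniformly in $t$, we have $H'(t)=O(n^{-1/2})$ and $H''(t)=O(n^{-1})$.

**Proposition 1** ([14, Chapter VII], [15]). Let $K$ be binomial with parameters $n$ and $1-p$, where $0<p<1$ is fixed. Uniformly over integers $k$,
$$
\mathbb P(K\le k)=H(k+\tfrac12)+O(1/n).
$$
$\square$

**Lemma 3.** (i) Uniformly in $k$, we have $\mathbb P(K=k)=O(n^{-1/2})$ and $\mathbb P(K=k+1)-\mathbb P(K=k)=O(1/n)$.

(ii) For fixed $x=\Phi(s)$, uniformly in $|t|\le2n^{1/4}\log n$,
$$
H(\xi(x)+t)=x+\frac{\varphi(s)}{\sigma\sqrt n}\Big(t-\frac{st^2}{2\sigma\sqrt n}+o(1)\Big).
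$$

(iii) Uniformly on compact subsets of $(0,1)$, we have $Q(x)=\lceil\xi(x)-\frac12+O(n^{-1/2})\rceil$.

(iv) Uniformly for $n^{-3/4}\le x\le1-n^{-3/4}$, we have $Q(x)=n(1-p)+\sqrt n\,(\sigma\Phi^{-1}(x)+o(1))$. $\square$

*Proof.* Part (i) follows by taking first and second differences in Proposition 1. Part (ii) is Taylor's formula, in which the last term of $\xi$ cancels the skewness term of $H$.

For (iii), we have $H(\xi(x))=x+O(1/n)$, and $H'$ is bounded below by a positive multiple of $n^{-1/2}$ near $\xi(x)$. Proposition 1 then gives the claim.

For (iv), put $s=\Phi^{-1}(x)$. Then $s^2=O(\log n)$, and $\varphi(s)$ is at least a constant multiple of $n^{-3/4}$. Moving $s$ by $\pm n^{-1/8}$ changes $\Phi(s)$ by $\pm(1+o(1))n^{-1/8}\varphi(s)$. This change dominates both the skewness term and the remainder $O(1/n)$. ∎

**Lemma 4.** For all large $n$, there is a matrix $G$ such that, uniformly for $|d-n(1-p_Y)|\le2n^{2/3}$ and $|r-n(1-p_Z)|\le2n^{2/3}$,
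$$
a_d=H_Y\Big(d-\frac12\Big)+O\Big(\frac1n\Big),\qquad e_d=H_Y\Big(d-\frac12+\frac1{q-1}\Big)+O\Big(\frac1n\Big),
$$
$$
\lambda_r=1-H_Z\Big(r+\frac12\Big)+O\Big(\frac1n\Big),\qquad \lambda_d\le\lambda_{d-1}=O\Big(\frac1n\Big).
$$
$\square$

*Proof.* Choose $G$ uniformly at random. We first compute expectations.

Let $\rho_{d,k}$ be the rank of a uniform $d\times k$ matrix, and put $a(d,k):=1-\mathbb E\,q^{\rho_{d,k}-d}$. Then $\mathbb E_G\,a_d=\mathbb E\,a(d,K_Y)$. By transposition, $\mathbb E_G\,\lambda_r=\mathbb E\,a(K_Z,r)$. Since $\rho_{d,k}\le k$ and $\mathbb P(\rho_{d,k}<d)\le q^{d-k}$,
$$
|a(d,k)-1\{k<d\}|\le q^{-|k-d|}.\tag{14}
$$

A new column raises the rank with probability $a(d,k)$. Therefore $\sum_{k\ge0}a(d,k)=d$, that is,
$$
\sum_{k\ge0}\big(a(d,k)-1\{k<d\}\big)=0.\tag{15}
$$
Next, put $U_r:=\sum_{k\ge0}\mathbb E\,q^{\rho_{r,k}-k}$. Conditioning on whether the first column is zero gives
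$$
U_r=1+q^{-r-1}U_r+(1-q^{-r})U_{r-1},\qquad U_0=\frac1{1-q^{-1}}.
$$
Hence $U_r=(r+1)/(1-q^{-r-1})$, and
$$
\sum_{k\ge0}\big(a(k,r)-1\{k>r\}\big)=r+1-U_r=O(rq^{-r}).\tag{16}
$$

By (14) and Lemma 3(i), replacing $\mathbb P(K_Y=k)$ by $\mathbb P(K_Y=d)$ in
$$
\sum_k\mathbb P(K_Y=k)\big(a(d,k)-1\{k<d\}\big)
$$
changes this sum by $O(1/n)$. So (15) gives $\mathbb E_G\,a_d=\mathbb P(K_Y<d)+O(1/n)$. In the same way, (16) gives $\mathbb E_G\,\lambda_r=\mathbb P(K_Z>r)+O(1/n)$.

We now bound the variances. Fix $J,J'$ and condition on the columns in $J\cap J'$. Then $\rho_d(J)$ and $\rho_d(J')$ are independent, and their conditional distributions depend only on $\rho_d(J\cap J')$. This rank equals $|J\cap J'|$ except with probability at most $q^{|J\cap J'|-d}$. Thus $[0,1]$-valued functions of $\rho_d(J)$ and of $\rho_d(J')$ have covariance at most $\min\{1,q^{|J\cap J'|-d}\}$.

For two independent copies of $J_Y$, the intersection has binomial size with mean $n(1-p_Y)^2$. This mean is smaller than $d$ by an amount linear in $n$. Hence the variance of $a_d$ is exponentially small. The same argument applies to $\lambda_r$. Chebyshev's inequality and the union bound give one matrix for which all the required $a_{d-1},a_d,\lambda_r$ are within $1/n$ of their means.

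Proposition 1 now gives the formulas for $a_d$ and $\lambda_r$. The formula for $e_d$ follows from $e_d=a_d+(a_d-a_{d-1})/(q-1)$ and $H_Y''=O(1/n)$. Finally, $\lambda_r$ is nonincreasing in $r$, and it is $O(1/n)$ at the upper end of the stated range of $r$. This proves the last claim. ∎

## VI. Proof of Theorem 3

### A. Direct part

We use the matrix of Lemma 4 and fix $\eta>0$.

*Step 1: Choice of the sacrifice lengths.* Put $y:=m_n^--2\eta$. Let $c$ be a minimizer for $\Theta(y)$, and put $w:=y+c$ and $D:=\lfloor n^{1/4}\log n\rfloor$. For an integer $0\le I\le n^{1/8}$, define
$$
j_i:=\begin{cases}\lceil w-bi^2/\sqrt n\,\rceil&\text{when }|i|\le D,\\[2pt] \lceil w-\frac18\log_qn\rceil&\text{when }D<i\le D+I.\end{cases}
$$
We use the degrees $d=d_0+i$ with $r_d=d-j_i$. The integers $I$ and $d_0=\xi_Y(\varepsilon_*)+O(1)$ are chosen in Step 2. The $I$ extra degrees serve only to adjust the mean degree. We write $\langle\cdot\rangle$ for the average under $\pi$.

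The terms with $|i|\le D$ form Riemann sums, with mesh $\sqrt b\,n^{-1/4}$, for the integrals in (7). After $j(t)$ is replaced by $j(t)-w$, the integrands have bounded variation and Gaussian tails, uniformly in $w$. Each extra degree has $\pi$-weight of order $n^{-3/8}$, so their total weight is $O(n^{-1/4})$.

Let $\mu$ be the value of $\langle i^2\rangle/\sqrt n$ for $I=0$. It is bounded. Uniformly in $I$, we obtain
$$
N':=\sum_dN_d=(1+o(1))\frac{n^{1/4}}{\sqrt b}\,\Theta(y),\tag{17}
$$
$$
\frac{\langle i^2\rangle}{\sqrt n}=\mu+o(1),\qquad \langle j_i\rangle+b\mu=y+\frac q{q-1}+o(1).\tag{18}
$$

*Step 2: Error probability and leakage.* Put
$$
t:=d-\frac12+\frac1{q-1}-\xi_Y(\varepsilon_*),\qquad t':=r_d+\frac12-\xi_Z(1-\delta_*).
$$
The mean $\langle i\rangle$ is zero for $I=0$. It changes by $O(n^{-1/8}\log n)$ when $I$ increases by one, and it has order $\log n$ for $I=\lfloor n^{1/8}\rfloor$. So it approximates any given number in $[0,1]$ within $o(1)$. We can therefore choose $d_0$ and $I$ so that
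$$
\langle t\rangle-\frac{u\mu}{2\sigma_Y}=-\eta+o(1).\tag{19}
$$
Since $t-t'=j_i-1+\frac1{q-1}-m_n$, relation (18) gives $\langle t-t'\rangle+b\mu=-2\eta+o(1)$. Subtracting (19) and using the definition of $b$, we get
$$
-\langle t'\rangle-\frac{v\mu}{2\sigma_Z}=-\eta+o(1).\tag{20}
$$

Both $t$ and $t'$ equal $i+O(\log^2n)$. Hence $\langle t^2\rangle/\sqrt n$ and $\langle t'^2\rangle/\sqrt n$ equal $\mu+o(1)$. Lemma 4, Lemma 3(ii), (19), and (20) yield
$$
\langle e_d\rangle=\varepsilon_*-\frac{\varphi(u)}{\sigma_Y\sqrt n}(\eta+o(1)),\qquad
\langle\lambda_{r_d}\rangle=\delta_*-\frac{\varphi(v)}{\sigma_Z\sqrt n}(\eta+o(1)).\tag{21}
$$
Also, $\langle\lambda_{d-1}\rangle=O(1/n)$. When $\theta=1$, Theorem 1 shows that the code meets both constraints for large $n$.

*Step 3: The case $\theta<1$.* We add $N'':=\lfloor N'(1-\theta)/\theta\rfloor$ messages.

When $(\varepsilon_0,\delta_0)=(1,0)$, each new message is sent as a uniformly random word. Its error probability is at most one, and its distribution of $Z$ is exactly $R_Z$.

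When $(\varepsilon_0,\delta_0)=(0,1)$, put $d_-:=\lfloor n(1-p_Y)-n^{2/3}\rfloor$, which is below all degrees used so far. Partition $S_{d_-}$ into $N''$ sets whose sizes differ by at most one. Use these sets as new messages, with the same encoding and decoding rules as for cosets.

Averaged over these new messages, $\mathbf s$ is within distance $N''q^{-d_-}$ of the uniform distribution on $S_{d_-}$. This distance is exponentially small because $p_Z<1$. Lemma 4 gives $a_{d_-},\lambda_{d_-}=O(1/n)$. So the new messages have average error probability $O(1/n)$, and their average distribution of $Z$ is within $O(1/n)$ of $R_Z$. We bound the distance of each individual distribution from $R_Z$ by one.

In both cases $\|P_Z-R_Z\|=O(1/n)$. By (8), the enlarged code satisfies
$$
\varepsilon(\phi)\le\theta\langle e_d\rangle+(1-\theta)\varepsilon_0+O(1/n),\qquad
\delta(\phi)\le\theta\langle\lambda_{r_d}\rangle+(1-\theta)\delta_0+O(1/n).
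$$
By (3) and (21), these values are at most $\varepsilon$ and $\delta$ for large $n$.

For every value of $\theta$, (17) shows that the message size is
$$
(1+o(1))\frac{n^{1/4}}{\theta\sqrt b}\,\Theta(m_n^--2\eta).
$$
Since $\eta>0$ is arbitrary, Lemma 2(i) gives (11).

### B. Converse part

Assume first that $\sigma_Y\ge\sigma_Z$, so that $\alpha<1$ and $\varepsilon=\theta\varepsilon_*$. Let $c$ be a minimizer for $\Theta(m_n)$. By Lemma 2, it stays in a fixed compact subset of $(0,\infty)$. We apply Theorem 2 with
$$
\alpha'=\alpha\Big(1+\frac c{\omega z_*\sqrt n}\Big),\qquad\beta'=\beta,\qquad\mathcal I=[n^{-2/3},1-n^{-2/3}].
$$
Lemma 1(i) gives
$$
|\mathcal I|-\frac\varepsilon{\alpha'}-\frac\delta{\beta'}=(1+o(1))\frac{\theta c}{\omega\sqrt n}.\tag{22}
$$
We evaluate the integral in (9) by Laplace's method.

*Away from $z_*$.* Since $\alpha<1$, we have $\Phi^{-1}(\alpha'z)-\Phi^{-1}(\alpha z)=o(1)$ uniformly in $z$. By Lemma 3(iv), uniformly on $\mathcal I$,
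$$
k_Y(z)-k_Z(z)=n(p_Z-p_Y)+\sqrt n\,(h(z)+o(1)).
$$
In particular, this difference is positive for large $n$. By Lemma 1(iii), the complement of any fixed neighborhood of $z_*$ contributes at most $q^{m_n-\kappa\sqrt n}$ to the integral, for some $\kappa>0$.

Write $z=z_*+t/(\omega\sqrt n)$. In a small enough neighborhood of $z_*$, Lemmas 1(iii) and 3(iii) give
$$
k_Y(z)-k_Z(z)\le m_n-\frac{bt^2}{2\sqrt n}+O(1).
$$
So the whole range $|t|>n^{1/4}\log n$ contributes $o(q^{m_n}n^{-1/4})$.

*Near $z_*$.* For $|t|\le n^{1/4}\log n$, Taylor's formula gives
$$
\xi_Y(\alpha'z)-\xi_Z(1-\beta+\beta z)=\psi(t)+o(1),\qquad\psi(t):=m_n+c-\frac{bt^2}{\sqrt n}.
$$
Put $\tau:=\xi_Z(1-\beta+\beta z)-\frac12$, so that $d\tau/dt=1+o(1)$. By Lemma 3(iii),
$$
k_Y(z)-k_Z(z)=\lceil\tau+\psi(t)+o(1)\rceil-\lceil\tau+o(1)\rceil .
$$
On each unit interval of $\tau$, the function $\psi$ varies by $o(1)$. The $o(1)$ terms change the ceilings by at most one, and only on a set of length $o(1)$. For a constant $\psi$,
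$$
\int_0^1q^{\lceil\tau+\psi\rceil-\lceil\tau\rceil}d\tau=g(\psi).
$$
Summing over the unit intervals and adding the negligible ranges, we obtain
$$
\int_{\mathcal I}q^{(k_Y(z)-k_Z(z))_+}dz=\frac{1+o(1)}{\omega\sqrt n}\int_{-\infty}^\infty g(\psi(t))\,dt=\frac{1+o(1)}{\omega\sqrt n}\cdot\frac{n^{1/4}}{\sqrt b}B(m_n+c).\tag{23}
$$
Relations (9), (22), and (23) give
$$
N(\phi)\le(1+o(1))\frac{n^{1/4}}{\theta\sqrt b}\,\Theta(m_n),
$$
which is (12).

When $\sigma_Y<\sigma_Z$, we have $\beta<1$ and $\delta=\theta\delta_*$. In this case we take
$$
\alpha'=\alpha,\qquad\beta'=\beta\Big(1+\frac c{\omega(1-z_*)\sqrt n}\Big).
$$
The same estimates, with $\beta'$ in the argument of $\xi_Z$, give (22) and (23). ∎

## VII. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

Consider an algebraic code with $q^m$ messages that meets both constraints. Given $X_J$, the message is uniform on an affine subspace whose codimension $\iota(J)$ depends only on $J$. For the pattern $J$, the probability of correct decoding is at most $q^{\iota(J)-m}$, and the secrecy measure is $1-q^{-\iota(J)}$. Adding one position increases $\iota$ by at most one.

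Let $J_k$ be the first $k$ positions of a uniformly random ordering, independent of $K_Y$ and $K_Z$. Put $k_1:=\lfloor n(1-\frac{p_Y+p_Z}2)\rfloor$ and $\nu:=k_1-\iota(J_{k_1})$. Then
$$
\iota(J_k)\le k-\nu\quad(k\ge k_1),\qquad\iota(J_k)\ge k-\nu\quad(k\le k_1).
$$
The events $K_Y<k_1$ and $K_Z>k_1$ have exponentially small probabilities. Summing the geometric tails with Lemma 3(i), we get
$$
\mathbb P(K_Y<\nu+m)\le\varepsilon+O(n^{-1/2}),\qquad\mathbb P(K_Z>\nu)\le\delta+O(n^{-1/2}).
$$

Write $\nu=n(1-p_Z)+\sqrt n\,(T-\sigma_Zv)$ and $m=n(p_Z-p_Y)+\sqrt n\,(A+\zeta)$. We may assume $\zeta\ge0$. Proposition 1 gives
$$
\mathbb E\,\Phi\Big(u+\frac{T+\zeta}{\sigma_Y}\Big)\le\varepsilon+O(n^{-1/2}),\qquad
\mathbb E\,\Phi\Big(v-\frac T{\sigma_Z}\Big)\le\delta+O(n^{-1/2}).\tag{24}
$$
Divide these inequalities by $\alpha$ and $\beta$, and add them. Lemma 1(i) and (ii) yield
$$
\mathbb E\Big[\Phi\Big(u+\frac{T+\zeta}{\sigma_Y}\Big)-\Phi\Big(u+\frac T{\sigma_Y}\Big)\Big]=O(n^{-1/2}).\tag{25}
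$$

The nonnegative function $\Phi(u+t/\sigma_Y)+\Phi(v-t/\sigma_Z)$ tends to one as $t\to\pm\infty$. By (24), its expectation at $t=T$ is at most $\varepsilon+\delta+o(1)$. Since $\varepsilon+\delta<1$, the variable $T$ lies in a fixed bounded interval with probability bounded away from zero, uniformly over the codes. So the left side of (25) is at least a positive constant times $\min\{\zeta,1\}$. Therefore $\zeta=O(n^{-1/2})$, which is the upper bound.

For $\theta=1$, take the matrix of Lemma 4, $d=\lfloor\xi_Y(\varepsilon)\rfloor$, and $r=\lceil\xi_Z(1-\delta)\rceil$. Use all cosets of $S_r$ in $S_d$ as messages. This code is algebraic, and $d-r\ge m_n-2$. For large $n$, Lemmas 3(ii) and 4 give $\varepsilon(\phi)\le a_d\le\varepsilon$ and $\delta(\phi)\le\lambda_r+\lambda_d\le\delta$. ∎

### B. Proof of Theorem 5

The upper bound follows from the second statement of Theorem 2 and Section VI-B.

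For the lower bound, we use the matrix of Lemma 4 and the minimum degree decoder. For a constant $C$, put
$$
D:=\lfloor n^{1/4}\rfloor,\qquad d_0:=\lfloor\xi_Y(\varepsilon_*)-C\rfloor,\qquad r_0:=\lceil\xi_Z(1-\delta_*)+C\rceil .
$$
For $1\le|i|\le D$ and $d=d_0+i$, split $S_d\setminus S_{d-1}$ into $N_0:=(1-1/q)q^{d_0-r_0}$ cosets of $S_{r_0+i}$.

When $K_Y=k<d$, at most $q^k$ vectors are recovered. So the event $K_Y<d$ contributes at least $\mathbb P(K_Y<d)-O(n^{-1/2})$ to $e_d$. By Lemma 4, the event $K_Y\ge d$ then contributes $O(n^{-1/2})$. Applying Markov's inequality to the latter contribution, we find that at least half of the cosets have failure probability at most $H_Y(d)+O(n^{-1/2})$.

For each $1\le i\le D$, pair $\lfloor N_0/2\rfloor$ such cosets of degree $d_0+i$ with as many of degree $d_0-i$. Each pair is one message, so there are $D\lfloor N_0/2\rfloor$ messages. The sender uses each of the two cosets with probability $\theta/2$. With the remaining probability $1-\theta$, the sender acts as follows.

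- If $(\varepsilon_0,\delta_0)=(1,0)$, it transmits a uniformly random word.
- If $(\varepsilon_0,\delta_0)=(0,1)$, it transmits $\mathbf sG$ for a vector $\mathbf s\in S_{d_-}$ reserved for this message, with $d_-$ as in Section VI-A. We choose vectors whose failure probability is at most $2a_{d_-}=O(1/n)$. There are enough of them by Markov's inequality.

Since $H''=O(1/n)$ and $i^2\le\sqrt n$, the values of $H$ at two points displaced by $\pm i$ average to the central value, up to $O(n^{-1/2})$. Thus every message has error probability at most
$$
\theta H_Y(d_0)+(1-\theta)\varepsilon_0+O(n^{-1/2}).
$$
By convexity, its distribution of $Z$ is at distance at most
$$
\theta(1-H_Z(r_0))+(1-\theta)\delta_0+O(n^{-1/2})
$$
from $R_Z$. The implied constants do not depend on $C$. By Lemma 3(ii), a sufficiently large $C$ makes these bounds at most $\varepsilon$ and $\delta$. The logarithm of the message size is $m_n\log q+\frac14\log n+O(1)$. ∎

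## VIII. Conclusions

For the erasure wire-tap channel with $0<p_Y<p_Z<1$ and fixed $\varepsilon+\delta<1$, we have matched the direct and converse parts through the order $\log n$. The optimal order is attained by spreading the sacrifice length over about $n^{1/4}$ values. Table I summarizes the results.

**Table I. Expansions for the erasure wire-tap channel.**

| Setting | Result | Coefficient of $\sqrt n$ | Coefficient of $\log n$ | Constant term |
|---|---|---|---|---|
| All codes | Theorem 3 | $A\log q$ | $1/4$ | between (11) and (12) |
| Algebraic codes, $\theta=1$ | Theorem 4 | $A\log q$ | $0$ | bounded |
| Message-wise criteria | Theorem 5 | $A\log q$ | $1/4$ | bounded |

We have not determined the constant term for fixed $q$. Also, our remainders are $o(1)$, which is weaker than the $O(1/\sqrt n)$ asked for in [1]. By Corollary 1, the single shot converse is nearly attained when Reed–Solomon codes are available. Closing the remaining gap therefore appears to need an argument that uses the small size of the alphabet.

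## Appendix A. Proof of Lemma 1

By exchanging the coordinates, we may assume $\sigma_Y\ge\sigma_Z$. The feasible points in (3) are
$$
(x,y)=\Big(\frac\varepsilon\theta,\ 1-\frac{1-\delta}\theta\Big),\qquad1-\delta<\theta\le1 .
$$
They satisfy $x+y<1$. As $\theta\downarrow1-\delta$, we have $y\to0$ while $x$ stays away from one, so $\Lambda\to-\infty$. Hence a maximizer exists. Fix one.

At this point, $\nabla\Lambda=\omega(1/\alpha,1/\beta)$ and $\varepsilon_*/\alpha+\delta_*/\beta=1$. The derivative of $\Lambda$ in the direction $(\varepsilon_*,\delta_*-1)$, in which $\theta$ decreases, is $\omega(1-1/\beta)$. So $\beta\le1$, with equality if $\theta<1$. In that case the tangent passes through $(0,1)$, and hence through $(\varepsilon,\delta)$. If $\theta=1$, it passes through $(\varepsilon,\delta)$ by definition. Thus $\varepsilon/\alpha+\delta/\beta=1$.

We have $f(-\infty)=1/\beta$, $f(0)=1$, $f(\infty)=1/\alpha$, and
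$$
\omega f'(t)=\frac{\varphi(u+t/\sigma_Y)}{\varphi(u)}-\frac{\varphi(v-t/\sigma_Z)}{\varphi(v)} .
$$
So $f'(t)$ has the sign of
$$
2bt+\tfrac12(\sigma_Z^{-2}-\sigma_Y^{-2})t^2 .\tag{26}
$$
This polynomial is not identically zero, because otherwise $u+v=0$ and $\varepsilon_*+\delta_*=1$. If $b\le0$, it is positive for $t<0$. Then $1/\beta<1$, a contradiction. Hence $b>0$.

By (26), $f$ is strictly increasing for $t>0$, so $\alpha<1$. For $t<0$ there are two cases.

- If $\sigma_Y=\sigma_Z$, then $f$ strictly decreases to $1$, and so $\beta<1$.
- If $\sigma_Y>\sigma_Z$, then $f$ first strictly increases from $1/\beta\ge1$ and then strictly decreases to $1$.

This proves (i) and (ii).

The level curve $\Lambda=A$ is parametrized by $(\Phi(u+t/\sigma_Y),\Phi(v-t/\sigma_Z))$. By (ii), it lies strictly above its tangent except at $(\varepsilon_*,\delta_*)$. Since $\Lambda$ increases in $y$, we get $h(z)<A$ for $z\ne z_*$. If some maximizer in (3) has $\theta<1$, then all feasible points lie on its tangent, so it is the only maximizer. Otherwise $\theta=1$ is the only maximizer.

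As $z\to1$, we have $h(z)\to-\infty$ because $\alpha<1$. As $z\to0$, the same is clear if $\beta<1$. If $\beta=1$, then $\sigma_Y>\sigma_Z$ and $h(z)\le(\sigma_Y-\sigma_Z)\Phi^{-1}(z)\to-\infty$. Differentiating twice gives
$$
h''(z_*)=\frac{\alpha^2\sigma_Yu}{\varphi(u)^2}+\frac{\beta^2\sigma_Zv}{\varphi(v)^2}=-2b\omega^2 .
$$
This proves (iii).

For (iv), let $\tilde\beta$ be the intercept on the $y$-axis of the tangent at $(\varepsilon,\delta)$ to the level curve through that point. If $\theta=1$, then $\tilde\beta=\beta\le1$. Conversely, if $\tilde\beta\le1$, the argument based on (26) applies at $(\varepsilon,\delta)$. All feasible points lie on or below this tangent, so $\theta=1$. When $\varepsilon=\delta$, we have $\tilde\beta=\varepsilon(\sigma_Y+\sigma_Z)/\sigma_Z$, which gives (iv). ∎

## Appendix B. Proof of Lemma 2

For non-integer $x$,
$$
g'(x)=\Big(1-\frac1q\Big)q^{\lceil x\rceil},\qquad g(x)=g'(x)\Big(x-\lceil x\rceil+\frac q{q-1}\Big).\tag{27}
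$$
By (5), $B$ is continuously differentiable, and $B'(w)=\int g'(w-t^2)\,dt$. So (27) gives
$$
\frac1{q-1}\le\frac{B(w)}{B'(w)}\le\frac q{q-1}.
$$
The ratio $B(y+c)/c$ tends to infinity as $c\to0$ and as $c\to\infty$. At a minimizer, $c=B(y+c)/B'(y+c)$, and hence $\Theta(y)=B'(y+c)$. This gives the range of $c$ and the first formula in (7). Integrating the second identity of (27) at $x=y+c-t^2$ gives the second formula.

The relation $B(w+1)=qB(w)$ implies that $F$ has period one. The function $B$ is increasing, and we have already shown $B'/B\le q-1$. It remains to prove $B'/B\le\frac32+q^{2/3}$, since a bound on $B'/B$ passes through the minimum in (6) and gives (i).

We may take $0<w\le1$. In (5), each term with $j\le-1$ has derivative at most $\frac32$ times its value. For the term $j=0$, the weighted arithmetic–geometric mean inequality gives
$$
\tfrac32w^{1/2}\le q^{2/3}\big(w^{3/2}+q^{-1}\big)\le q^{2/3}\sum_{j\le0}q^j(w-j)^{3/2}.
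$$
Adding the two estimates proves the bound. ∎
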